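\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Alg}{\mathrm{Alg}}

\begin{document}

\title{Lower Bounds for Balanced Clustering on Trees:\\ Exact Algebraic Complexity and Min-Max Dynamic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balanced clustering looks for groups whose inner connections are strong compared with their ties to the remaining data. Caraballo, D\'iaz-B\'a\~nez and Kroher reduced this task to a min-max problem on a weighted tree and solved it in $O(k^2n^3)$ time, for $n$ vertices and exactly $k$ clusters. We show how far this bound can be improved in two models, with the tree given as input. For algebraic computation trees, which count only operations on the weights, the complexity is $\Theta(n\log\Delta)$ for all $2\le k\le n$, where
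\[
\Delta=2+\min\bigl\{\max\{0,\;k-2\log_3 n\},\;n-k\bigr\}.
\]
An algorithm that accesses the weights by arithmetic and comparisons can run in linear time if and only if $k\le 2\log_3n+O(1)$ or $k\ge n-O(1)$. For dynamic programs that know the order of the weights and combine their ratios by minima and maxima, $O(nk)$ operations suffice. When $\log^2n\le k\le n/2$, such programs need $nk/2^{O(\sqrt{\log n})}$ operations, even on a path. Both lower bounds are unconditional.
\end{abstract}

\section{Introduction}

Many clustering methods represent the data by a similarity graph and search for a partition into well separated groups. Caraballo, D\'iaz-B\'a\~nez and Kroher \cite{CDK} evaluate a cluster by dividing the weight of its heaviest outgoing edge by that of the lightest edge in its maximum spanning tree. They ask for $k$ clusters whose worst evaluation is minimum, with applications in sensor networks, robotics and music retrieval in mind. They prove that only the maximum spanning tree of the graph matters, and solve the problem on this tree by dynamic programming in $O(k^2n^3)$ time.

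Here we ask how much work the problem on the tree really requires. Our first result (Theorem~\ref{thm:alg}) determines the number of arithmetic operations and comparisons on the weights, up to a constant factor, for every $2\le k\le n$. This number is $\Theta(n\log\Delta)$, where
\begin{equation}\label{eq:delta}
\Delta=2+\min\bigl\{\max\{0,\;k-2\log_3 n\},\;n-k\bigr\}.
\end{equation}
For example, it is $\Theta(n)$ for $k=\lfloor1.26\log_2n\rfloor$, $\Theta(n\log\log n)$ for $k=\lfloor1.27\log_2n\rfloor$, and $\Theta(n\log n)$ for $k=\lfloor n/2\rfloor$. The algorithm that attains this count also does combinatorial bookkeeping, which the count ignores. The best total running time that we prove is $O(n\Delta)$, and it is linear whenever the lower bound allows.

The useful clusters form a binary hierarchy, so one might expect the first threshold at $\log_2n$. However, a hierarchy with many good binary splits offers so many cluster counts that a good solution appears before much of it has been explored. The hardest instances split three ways, so that parity excludes the count $k$. Lemma~\ref{lem:count} shows that no other obstruction allows faster branching, and this explains the threshold $2\log_3n$.

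Our second result (Theorem~\ref{thm:dp}) concerns the method of \cite{CDK}, that is, recurrences that take minima and maxima of weight ratios once the weights are sorted. Such a recurrence can solve the problem with $O(nk)$ operations. For $\log^2n\le k\le n/2$, we prove that this can be improved by a factor of at most $2^{O(\sqrt{\log n})}$. Thus, for $k=\lfloor n/2\rfloor$, these recurrences need $n^{2-o(1)}$ operations on the weights, while adaptive algorithms need $\Theta(n\log n)$.

\subsection{Related work}

We know of no published lower bound for the problem of \cite{CDK}. The hierarchy that we use is the single-linkage dendrogram, whose relation to spanning trees goes back to Gower and Ross \cite{GR}. Selecting a clustering from a given hierarchy by dynamic programming is well established for additive objectives. Simpson and Campello \cite{SC} review this work, including recurrences indexed by the number of clusters. They prune their tables with a quantity equivalent to the slack defined below.

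Dhulipala et al.\ \cite{DDGG} show that computing a dendrogram of height $h$ takes $\Theta(n\log h)$ comparisons in the worst case, with $h$ understood up to a constant factor. Berendsohn \cite{Ber} builds the closely related Cartesian trees from the top down, optimally for each input tree. These bounds do not settle our problem, where the output is a single value and the dendrogram need not be built. Our first lower bound uses Ben-Or's theorem \cite{BO} and a gap test of the kind known from the maximum gap problem \cite{LW}.

Modelling dynamic programs by circuits is standard \cite{Juk}, as is the passage from minima and maxima to monotone Boolean gates. Grinchuk and Sergeev \cite{GS} prove that monotone circuits need $\Omega(p^2/\log^6p)$ gates to compute all outputs of a Boolean convolution of length $p$. We need a nearly quadratic bound for a function with one output. We obtain it by Razborov's approximation method \cite{Raz}, in a simple form like the one used for triangles by Alon and Boppana \cite{AB}. Our negative inputs come from repeating Erd\H{o}s's random construction of sum-free sets \cite{Erd} and taking a vote.

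\section{Problem statement}

Let $T=(V,E,w)$ be a tree with $n$ vertices and weights $w:E\to(0,1)$, and let $2\le k\le n$. A \emph{cluster} is a nonempty set $C\subseteq V$ that induces a connected subtree. Let $E(C)$ and $Out(C)$ be its sets of inner and outgoing edges. Its \emph{evaluation} is
\[
\Phi(C)=\frac{\max\{w(e)\mid e\in Out(C)\}}{\min\{w(e)\mid e\in E(C)\}},
\]
where an empty maximum is $0$ and an empty minimum is $1$. The evaluation of a partition of $V$ into clusters is the largest evaluation of a member. The \emph{MinMax Clustering Problem} asks for the smallest evaluation $\OPT$ of a partition into exactly $k$ clusters. Logarithms are binary unless a base is shown.

We consider two models. An \emph{algebraic computation tree} \cite{BO} is built for a given $k$ and a given unweighted tree. It receives the weights and computes $\OPT$ by arithmetic operations, square roots and sign tests. Let $\Alg(n,k)$ be the least height that suffices for every tree with $n$ vertices. A lower bound on $\Alg(n,k)$ applies to the running time of every deterministic algorithm that accesses the weights through these operations. In running times, each such operation has unit cost.

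A \emph{min-max program} may depend, in addition, on an ordering of $E$. It is a circuit of binary $\min$ and $\max$ gates whose inputs are constants, weights $w(e)$ and ratios $w(e)/w(e')$. It must output $\OPT$ whenever the weights increase strictly along the ordering. By continuity, it is then also correct when they increase weakly. Its \emph{size} is the number of gates. The recurrences of \cite{CDK} are of this kind. The ordering determines which of their entries exceed $1$ and are discarded, and on the remaining entries their minimum of ordered pairs can be taken coordinatewise \cite[Lemma~10]{CDK}.

\section{Properties of the optimal clustering}

Break ties between edge weights by a fixed rule. The \emph{dendrogram} $D$ is a binary tree of clusters with root $V$. If $|C|>1$, the children of a node $C$ are the two components obtained by deleting the lightest edge of $E(C)$. We speak of \emph{vertices} of $T$ and \emph{nodes} of $D$. A \emph{cut} of a family of nodes is a subfamily that partitions $V$, and a \emph{$k$-cut} is a cut with $k$ members.

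\begin{lemma}\label{lem:dendro}
The heaviest outgoing edge of a node $C\ne V$ is the edge deleted at its parent, and $\Phi(C)\le1$. Every cluster with evaluation less than $1$ is a node. Consequently, some $k$-cut of $D$ is optimal.
\end{lemma}
\begin{proof}
Every outgoing edge of $C$ was deleted at a proper ancestor, and the edge deleted at the parent is outgoing. The deleted edges become heavier as we descend, which proves the first statement.

Suppose that a cluster $C$ is not a node, and let $P$ be the smallest node containing it. Then $C$ meets both children of $P$, so $E(C)$ contains the lightest edge of $E(P)$. Some edge of $E(P)$ leaves $C$, and hence $\Phi(C)\ge1$.

Thus, if $\OPT<1$, every optimal clustering is a $k$-cut. Otherwise, any $k$-cut is optimal.
\end{proof}

Let $O_C(l)$ be the best evaluation of a partition of a node $C$ into $l$ nodes. Then $O_C(1)=\Phi(C)$ and, if $C$ has children $A$ and $B$,
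\begin{equation}\label{eq:rec}
O_C(l)=\min_{i+j=l}\max\{O_A(i),O_B(j)\}\qquad(2\le l\le|C|).
\end{equation}
The following count is folklore.

\begin{lemma}\label{lem:pairs}
Suppose that disjoint subsets of $V$ are merged two at a time, and that merging $A$ and $B$ costs $\min\{|A|,L\}\cdot\min\{|B|,L\}$. Then the total cost is at most $2nL$.
\end{lemma}
\begin{proof}
Order $V$ so that all the sets that occur are intervals. If $A$ precedes $B$, charge their merge to the pairs formed by one of the last $L$ vertices of $A$ and one of the first $L$ vertices of $B$. No pair is charged twice, and the vertices of a charged pair are fewer than $2L$ positions apart.
\end{proof}

The ordering of the edges determines $D$, and the evaluation of each node is an allowed input. Using (\ref{eq:rec}) for $l\le k$ gives the next result.

\begin{corollary}\label{cor:nk}
Every tree and ordering admit a min-max program of size $O(nk)$.
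\end{corollary}

We now describe the cuts that use only nodes of a prescribed quality.

\begin{notation}\label{not:H}
Fix a family of nodes that contains $V$, and call its members \emph{good}. The tree $H$ has root $V$. If the maximal good nodes properly contained in a node $u$ of $H$ cover $u$, they are its children in $H$. Otherwise, $u$ is a leaf of $H$.

The \emph{price} of an inner node of $H$ is its number of children minus one. The root has \emph{slack} $\sigma(V)=k-1$, and the slack of any other node is the slack of its parent minus the price of its parent. For $0\le r\le k-1$, the nodes of slack at least $r$ form a tree $H(r)$.
\end{notation}

To \emph{open} a member of a cut is to replace it by its children in $H$. This increases the size of the cut by the price, which is at least $1$. Note that an inner node of $H(r)$ keeps all its children, and that distinct nodes of equal slack are disjoint.

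\begin{lemma}\label{lem:H}
The cuts consisting of good nodes are exactly those obtained from $\{V\}$ by successive openings. The smallest one that contains a given node $u$ of $H$ has size $k-\sigma(u)$. If a good $k$-cut has members contained in $u$, there are at most $\sigma(u)+1$ of them.
\end{lemma}
\begin{proof}
Take a good cut, and let $u$ be a node of $H$ that is a union of two or more members. Each of these members lies in a maximal good node properly contained in $u$. So $u$ can be opened, and each child is again a union of members. Starting from $V$, this process produces the cut. The converse is clear.

The smallest good cut containing $u$ opens only the proper ancestors of $u$, which gives size $k-\sigma(u)$. For the last statement, replace the members contained in $u$ by $u$ and apply this bound.
\end{proof}

Suppose that $k$ is even and $H$ is a sufficiently deep complete ternary tree. Then $H$ has no $k$-cut, yet $3^{k/2-1}$ nodes have slack $1$. The key lemma says that this is the maximum up to a constant factor, and that nodes of larger slack are exponentially rarer.

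\begin{lemma}\label{lem:count}
If $H(r)$ has no $k$-cut, then for every $j\ge r$ at most $2\cdot3^{(k-1)/2}(2/3)^j$ nodes have slack~$j$.
\end{lemma}
\begin{proof}
We work in $H(r)$. Let $h(v)$ be the height of the subtree rooted at $v$, counted in edges, and let $N(v)$ be its number of nodes of slack $j$. We prove two bounds by induction from the leaves:
\begin{align}
N(v)&\le(4/3)^{h(v)}(3/2)^{\sigma(v)-j},\label{eq:first}\\
N(v)&\le2\cdot3^{\sigma(v)/2}(2/3)^j.\label{eq:second}
\end{align}
If $\sigma(v)=j$, then $N(v)=1$ and both hold. If $\sigma(v)<j$, or if $v$ is a leaf with $\sigma(v)>j$, then $N(v)=0$. In the remaining case, $v$ has some price $a\ge1$, its $a+1$ children have slack $\sigma'=\sigma(v)-a$, and $N(v)$ is the sum of their counts.

Bound (\ref{eq:first}) follows from $a+1\le(4/3)(3/2)^a$. This holds with equality for $a=1,2$, and by induction for larger $a$.

For (\ref{eq:second}), suppose that two children have height at least $\sigma'/2$. Each starts a downward path with at least $\sigma'/2+1$ nodes, whose slacks are distinct elements of $\{0,\dots,\sigma'\}$. By the pigeonhole principle, there are nodes $x$ and $y$, one on each path, with $\sigma(x)=\sigma'-\sigma(y)$. Opening the proper ancestors of $x$ and $y$ gives a cut of $H(r)$ of size
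\[
(k-\sigma')+(\sigma'-\sigma(x))+(\sigma'-\sigma(y))=k,
\]
a contradiction. Hence at least $a$ children have height less than $\sigma'/2$. By (\ref{eq:first}), each of them contributes at most
\[
(4/3)^{\sigma'/2}(3/2)^{\sigma'-j}=3^{\sigma'/2}(2/3)^j.
\]
By induction, the remaining child contributes at most twice this amount. Since $a+2\le2\cdot3^{a/2}$, we obtain (\ref{eq:second}). The lemma is the case $v=V$.
\end{proof}

\section{The algorithm}

We first compute a \emph{candidate family}, that is, a family of nodes of $D$ that contains an optimal $k$-cut, together with their evaluations. One of two procedures is used:
\begin{itemize}
\item \textbf{SplitDown} explores $D$ from the root when $k-2\log_3n\le n-k$.
\item \textbf{MergeUp} explores $D$ from the leaves in the other case.
\end{itemize}

\subsection{\textbf{SplitDown}: candidates for few clusters}

In this case, (\ref{eq:delta}) gives $k\le2\log_3n+\Delta$. Let $R=\lceil3\Delta\rceil$.

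To \emph{split} a known node $C$ is to find its two children in $D$ and their evaluations. Each node that has not been split keeps its Euler tour in a balanced search tree with subtree minima \cite{HK}. The structure for $V$ is built in $O(n)$ time. Deleting the lightest edge takes a constant number of search tree operations, so splitting $C$ takes $O(\log|C|)$ time. Results are stored and reused.

Let $H_\lambda$ be the tree of Notation~\ref{not:H} when the good nodes are those with evaluation less than $\lambda$. To \emph{expand} a node $u$ of $H_\lambda$, split $u$ and keep splitting the parts that are not good. Give up if a singleton would have to be split, or if more than $\sigma(u)$ splits would be needed. This finds the children of $u$ in $H_\lambda$ exactly when they exist and have nonnegative slack.

Start with $\lambda=2$, and perform the following round for $r=k-1,k-2,\dots,R$.
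\begin{enumerate}
\item Starting from the root, expand every node of $H_\lambda(r)$. Let $H^+$ consist of these nodes and the children found. Note that $H^+$ contains $H_\lambda(r-1)$.
\item If $H^+$ has a $k$-cut, store a best one and lower $\lambda$ to its evaluation.
\end{enumerate}
Take the tree $H^+$ of the last round, with the slacks it had when it was built. If $k\le R$, there are no rounds and we take $H^+=\{V\}$. Finally, compute $R$ further levels of $D$ below each node of $H^+$ with slack less than $R$. Return these nodes, the nodes of $H^+$, and the last stored cut, if any.

\begin{claim}\label{cl:inv}
At the start of round $r$, the tree $H_\lambda(r)$ has no $k$-cut.
\end{claim}
\begin{proof}
In the first round, this tree is just the root. Suppose that round $r$ starts with threshold $\lambda$ and ends with $\lambda'\le\lambda$. By Lemma~\ref{lem:H}, each node of $H_{\lambda'}(r-1)$ belongs to a cut of size at most $k-r+1$ with evaluation less than $\lambda'$. This cut is also good for $\lambda$, so the node belongs to $H_\lambda(r-1)$, and hence to $H^+$. A $k$-cut of $H_{\lambda'}(r-1)$ would therefore be a $k$-cut of $H^+$ with evaluation less than $\lambda'$. Step 2 excludes this.
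\end{proof}

\begin{claim}\label{cl:rounds}
All the rounds together take $O(n)$ time.
\end{claim}
\begin{proof}
Consider round $r$, and let $N_j$ be the number of nodes of slack $j\ge r$. We have $j\ge3\Delta$ and $3^{1/6}<5/4$. So Claim~\ref{cl:inv} and Lemma~\ref{lem:count} give
\[
N_j\le2n\,3^{\Delta/2}(2/3)^j\le2n(5/6)^j.
\]
Expanding a node $u$ of slack $j$ takes $O(j\log(2|u|))$ time. For Step 2, we tabulate the best partitions of $u$ into $1,\dots,j+1$ nodes of $H^+$, which suffices by Lemma~\ref{lem:H}. We combine the tables of its at most $j+1$ children one at a time, as in (\ref{eq:rec}), in $O(j^3)$ time. Thus $u$ costs $O(j^3\sqrt{|u|})$ in all.

The nodes of slack $j$ are disjoint, so by Cauchy--Schwarz their values $\sqrt{|u|}$ sum to at most $\sqrt{nN_j}$. Each value $j$ is considered in at most $j$ rounds. The total time is $O\bigl(n\sum_jj^4(5/6)^{j/2}\bigr)=O(n)$.
\end{proof}

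\begin{claim}\label{cl:down}
\textbf{SplitDown} returns a candidate family in $O(n\log\Delta)$ time.
\end{claim}
\begin{proof}
Let $\lambda$ be the threshold with which the final tree $H^+$ was built, with $\lambda=2$ if there were no rounds. If $\OPT\ge\lambda$, then $\lambda\ne2$, so $\lambda$ is the evaluation of a stored cut and the last stored cut is optimal.

Otherwise, an optimal cut is a cut of $H_\lambda$, and its members have nonnegative slack. Each member either belongs to $H_\lambda(R)$ or is contained in a node $u$ of $H^+$ with $\sigma(u)<R$. By Lemma~\ref{lem:H}, such a node $u$ is partitioned into at most $R$ members. They lie fewer than $R$ levels below $u$ in $D$, so they are returned.

The nodes of $H^+$ with slack less than $R$ are leaves of $H^+$, and hence disjoint. So the last step splits at most $n$ nodes, of total size at most $Rn$. Since $\log|C|\le\log R+|C|/R$, it takes $O(n\log R)$ time. Claim~\ref{cl:rounds} covers the rest.
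\end{proof}

\subsection{\textbf{MergeUp}: candidates for many clusters}

Now $\Delta=n-k+2$. Every member of a $k$-cut has at most $s=n-k+1$ vertices. Call a node \emph{small} if it has at most $s$ vertices.

\begin{claim}\label{cl:up}
The small nodes and their evaluations can be computed in $O(n\log\Delta)$ time.
\end{claim}
\begin{proof}
Each vertex selects its $s$ heaviest incident edges, or all of them if there are fewer. This takes $O(n)$ time in total. We maintain a partition of $V$ into nodes, starting with the singletons. Each small part $C$ has a meldable heap containing the edges that leave $C$ and were selected by its vertices. The heap has at most $s^2$ elements. Since $C$ has fewer than $s$ inner edges, its heaviest outgoing edge was selected and is on top of the heap.

By Lemma~\ref{lem:dendro}, two small parts have the same top edge exactly when they are siblings in $D$. We detect this by recording at each edge the parts that have it on top. When it happens, we replace the two parts by their union. If the union is small, we remove the edge from both heaps and meld them. Its evaluation is the weight of the new top edge divided by that of the removed edge.

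By induction on size, every small node is formed. There are $O(n)$ heap operations, each taking $O(\log(s+1))$ time.
\end{proof}

\subsection{Complexity of the algorithm}

\begin{theorem}\label{thm:upper}
An optimal $k$-clustering of a tree can be found with $O(n\log\Delta)$ operations on the weights. It can also be found in $O(n\Delta)$ total time.
\end{theorem}
\begin{proof}
Claims~\ref{cl:down} and \ref{cl:up} give a candidate family, which has fewer than $2n$ nodes. In the order of increasing evaluation, we want the shortest prefix of the family that contains a $k$-cut. As in Camerini's method \cite{Cam}, we find it by binary search without sorting, each time selecting the median of the undecided candidates. The selections use $O(n+n/2+\cdots)=O(n)$ comparisons. Deciding whether a known family of nodes contains a $k$-cut involves no weights. This proves the first statement.

For the second, we apply (\ref{eq:rec}) to the candidates instead. After \textbf{SplitDown}, tables of length at most $R$ suffice below the leaves of $H^+$. They cost $O(nR)$ by Lemma~\ref{lem:pairs}. The rest of $H^+$ costs $O(n)$ as in Claim~\ref{cl:rounds}, and we compare the result with the stored cut. After \textbf{MergeUp}, we index the table of $C$ by $|C|-l$, which is at most $n-k$ in a $k$-cut. We then combine the tables of the maximal small nodes one at a time. Lemma~\ref{lem:pairs} applies with $L=s$. In both cases, the clustering is recovered by tracing back through the tables.
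\end{proof}

\section{The lower bounds}

In this section, we write $w(e)=2^{-\ell(e)}$ and call $\ell(e)>0$ the \emph{length} of $e$. A cluster is \emph{good} if its evaluation is at most $1/8$. This means that every outgoing edge is longer by at least $3$ than the longest inner edge, whose length is taken to be $0$ for a singleton. By Lemmas~\ref{lem:dendro} and \ref{lem:H}, good clusters are nodes of $D$, and $\OPT\le1/8$ if and only if $H$ has a $k$-cut.

Both constructions start from disjoint trees called \emph{blocks}, whose edge lengths are at most some fixed number $\Lambda$. To \emph{join} $m\ge2$ trees is to connect them into one tree by $m-1$ new edges. All the new edges of the $i$-th join have length $\Lambda+3i$. Joins are repeated until one tree remains.

\begin{lemma}\label{lem:join}
The blocks and the results of the joins are nodes of $H$. The children in $H$ of the result of a join are the trees that were joined. The evaluation of a cluster properly contained in a block depends only on the edges of that block.
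\end{lemma}
\begin{proof}
The edges leaving a block, or the result of a join, come from later joins. So these clusters are good. Consider a cluster properly contained in the result of a join, but not contained in one of the joined trees. It contains a new edge of this join, and it has an outgoing edge that is no longer, so it is not good. This proves the first two statements. Finally, a cluster properly contained in a block has an outgoing edge in that block, which is shorter than all the edges of joins.
\end{proof}

\subsection{\textbf{Stars}: a bound for algebraic computation trees}

\begin{claim}\label{cl:linear}
For all $2\le k\le n$, we have $\Alg(n,k)=\Omega(n)$.
\end{claim}
\begin{proof}
Take a star with weights $w_1<\dots<w_{n-1}$, and put $w_n=1$. Its dendrogram has a unique $k$-cut, and $\OPT=w_{k-1}/w_k$. Moving any one edge weight to a point strictly between $w_{k-1}$ and $w_k$ changes $\OPT$. So the computation on this input must use every weight.
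\end{proof}

Assume now that $\Delta\ge10$, and let $q=\lfloor\Delta/10\rfloor$. Then
\begin{equation}\label{eq:q}
4q+2\le\min\{k-2\log_3n,\;n-k\}\le n/2.
\end{equation}
A \emph{test star} has parameters $y_1,\dots,y_q\in[3,3q+3]$ and $4q$ edges. One edge has length $3$ and one has length $3q+3$. There are two edges of length $3i$ for each $2\le i\le q$, and two edges of length $y_j$ for each $1\le j\le q$. The star is \emph{full} if each open interval $(3i,3i+3)$, $1\le i\le q$, contains a parameter.

\begin{claim}\label{cl:star}
All singletons in a test star are good. A full star has its singletons as children in $H$, so its price is $4q$. A star that is not full can be partitioned into $m+1$ good clusters for some odd $m<4q$.
\end{claim}
\begin{proof}
The singletons are good because all lengths are at least $3$. Any other good cluster properly contained in the star requires a gap of at least $3$ between consecutive lengths. A full star has no such gap. If $(3i,3i+3)$ contains no parameter, then the center and the leaves at distance at most $3i$ form a good cluster. The number $m$ of remaining leaves is odd, since their edges come in pairs except for the single edge of length $3q+3$.
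\end{proof}

Choose $b\in\{2,3\}$ and $n'\in\{n-1,n\}$, both of parity opposite to $k$. Let $t=3^z$ be the largest power of $3$ with $t(4q+1)\le(n-2)/2$. It exists by (\ref{eq:q}), and $tq=\Theta(n)$. The number
\[
\nu=n'-(b-2)-t(4q+1)
\]
is odd and at least $4q+1$. We build $T$ in three steps.
\begin{enumerate}
\item Join $t$ test stars, each with its own parameters, three at a time along a complete ternary tree of depth $z$. Call the result $F$.
\item Join $\nu$ further blocks, three trees at a time, into a tree $F'$. These blocks are single vertices, except that one is an edge of length $1$ if $n'=n-1$. All of them are leaves of $H$.
\item Join $F$, $F'$ and $b-2$ single vertices. The result $T$ has $n$ vertices.
\end{enumerate}

\begin{claim}\label{cl:full}
We have $\OPT>1/8$ if and only if all test stars are full.
\end{claim}
\begin{proof}
If all stars are full, the root of $H$ has price $b-1$ and all other prices are even. Every cut of $H$ other than $\{V\}$ then has the parity of $b$, so there is no $k$-cut.

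Suppose that some star is not full. Open its proper ancestors and partition it as in Claim~\ref{cl:star}. The resulting good cut has size $b+2z+m$. This has the parity of $k$, and it is at most $k$ by (\ref{eq:q}). Now refine the rest of $F$ step by step, either by opening the result of a join or by replacing another star by its singletons. Each step adds $2$ or $4q$ clusters. Stop when the next step would exceed $k$ clusters, or when no step is left.

The number of missing clusters is even, and we check that it is at most $\nu-1$. In the first case, it is less than $4q\le\nu-1$. In the second case, the size of the cut is
\[
n'-(4q-m)-(\nu-1)\ge n-4q-(\nu-1)\ge k-(\nu-1).
\]
The tree $F'$ was formed by $(\nu-1)/2$ joins of price $2$. Opening the right number of them, from the top down, gives a good $k$-cut.
\end{proof}

Ben-Or's theorem \cite{BO} states that there are absolute constants $c,c'>0$ with the following property. If $W\subseteq\mathbb R^d$ has $N$ connected components, every algebraic computation tree that decides membership in $W$ has height at least $c\log N-c'd$.

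\begin{theorem}\label{thm:alg}
For all $2\le k\le n$, we have $\Alg(n,k)=\Theta(n\log\Delta)$, with $\Delta$ as in (\ref{eq:delta}).
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For $\Delta\ge10$, take as inputs the $tq$ weights $2^{-y_j}$ of the test stars above. The set $W$ on which all stars are full is a union of $(q!)^t$ disjoint open boxes. By Claim~\ref{cl:full}, we can decide membership in $W$ by checking the range of each input, computing $\OPT$, and comparing it with $1/8$. Hence
\[
\Alg(n,k)\ge c\,t\log(q!)-O(n).
\]
Since $tq=\Theta(n)$, this is $\Omega(n\log\Delta)$ once $\Delta$ exceeds an absolute constant. Claim~\ref{cl:linear} covers the smaller values of $\Delta$.
\end{proof}

Together with the time bound of Theorem~\ref{thm:upper}, this gives the following result.

\begin{corollary}
Let $k=k(n)$. A deterministic algorithm that accesses the weights by arithmetic operations and comparisons can solve the MinMax Clustering Problem on trees in $O(n)$ time if and only if $\min\{k-2\log_3n,\;n-k\}$ is bounded from above.
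\end{corollary}

\subsection{\textbf{Chains}: a bound for min-max programs}

Let $p\ge13$ be a prime, let $t\ge1$, and put $N=tp^2$. Consider Boolean variables $x_{g,i,a}$, where $1\le g\le t$, $1\le i\le3$ and $1\le a\le p$. A \emph{triple} is a set $\{x_{g,1,a_1},x_{g,2,a_2},x_{g,3,a_3}\}$ with $a_1+a_2+a_3=p$. Let $f(x)=1$ if all three variables of some triple are true, and $f(x)=0$ otherwise.

There are $t\binom{p-1}{2}\ge N/3$ triples. A variable belongs to at most $p$ triples, and two distinct variables belong together to at most one. Put
\[
d=\bigl\lceil\sqrt{\log N}\,\bigr\rceil\qquad\text{and}\qquad s=2^{10d+7}.
\]

\begin{claim}\label{cl:hit}
Given fewer than $N$ sets, each of at least $s$ variables, there is an input $x$ with $f(x)=0$ that has a true variable in each set.
\end{claim}
\begin{proof}
Perform $3d$ independent rounds. In each round, and independently for each $g$, choose $\theta,\alpha_1,\alpha_2\in\mathbb Z_p$ uniformly and independently, and put $\alpha_3=-\alpha_1-\alpha_2$. \emph{Mark} the variable $x_{g,i,a}$ if
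\[
(\theta a+\alpha_i)\bmod p\in\{1,\dots,\lfloor p/3\rfloor\}.
\]
Within a round, the marks are pairwise independent and each has probability at least $1/4$. The three residues of a triple sum to $0$ modulo $p$, so its variables are never all marked in the same round.

Make a variable true if it is unmarked in fewer than $d$ rounds. Any three true variables are marked together in some round. Therefore $f(x)=0$.

Fix one of the given sets, and let $Y$ initially be this set. Go through the rounds in order. If at least $|Y|/8$ members of $Y$ are marked, replace $Y$ by its marked members. Otherwise, leave $Y$ unchanged and say that the round \emph{fails}. At all times, $|Y|\ge s/8^{3d}=2^{d+7}$.

Given the earlier rounds, the number of marked members of $Y$ has mean at least $|Y|/4$ and variance at most its mean. By Chebyshev's inequality, the round fails with conditional probability at most $16/|Y|\le2^{-d-3}$. So the probability that at least $d$ rounds fail is at most
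\[
\binom{3d}{d}2^{-d(d+3)}\le2^{-d^2}\le1/N.
\]
If fewer than $d$ rounds fail, every member of the final set $Y$ is true. A union bound over the given sets completes the proof.
\end{proof}

\begin{lemma}\label{lem:mono}
For sufficiently large $N$, every circuit of binary AND and OR gates that computes $f$ from variables and constants has at least $N/2^{O(\sqrt{\log N})}$ gates.
\end{lemma}
\begin{proof}
Suppose that the circuit has $S<N$ gates. We label each input and gate either with a set of fewer than $s$ variables or with a symbol $\top$, where $\top\cap X=X$ and $\top\cup X=\top$ for every label $X$. A variable gets its singleton, the constant $0$ gets $\emptyset$, and the constant $1$ gets $\top$. An AND gate gets the intersection of its incoming labels. An OR gate gets their union, unless this is a set of at least $s$ variables. In that case, we record the set and use the label $\top$.

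Apply Claim~\ref{cl:hit} to the recorded sets to obtain an input $x$. By induction, a gate has value $1$ on $x$ if its label is $\top$ or contains a true variable. Since $f(x)=0$, the output label is not $\top$. Hence it meets at most $sp$ triples.

Say that a triple is \emph{lost} at an AND gate if the incoming labels are sets $X$ and $Y$, and the triple meets both of them but not $X\cap Y$. Such a triple contains two distinct variables, one from each set. So at most $s^2$ triples are lost at each gate.

Take a triple that is lost nowhere, and make exactly its variables true. By induction, every gate with value $1$ has label $\top$ or a label that meets the triple. In particular, the triple meets the output label. It follows that $N/3\le Ss^2+sp$. Since $p\le\sqrt N$ and $s=2^{O(\sqrt{\log N})}$, we get $S\ge N/(4s^2)$ for large $N$.
\end{proof}

We now encode $f$ in a weighted path. Let $n$ be large and $\log^2n\le k\le n/2$. By Bertrand's postulate, we can choose a prime $p$ with $k/(40\log n)\le p\le k/(20\log n)$. Put
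\[
M=8p,\qquad z=\lceil\log n\rceil,\qquad t=\lfloor n/(20M)\rfloor,\qquad b=k-1-(z+1)M-7p.
\]
For large $n$, we have $p\ge13$, $t\ge1$ and $(z+2)M\le k/2$. In particular, $b\ge1$.

For each pair $(g,i)$ we make a block called a \emph{chain}. It is a path with consecutive edges $e_1,\dots,e_M$. In the $c$-th chain, $1\le c\le3t$, the lengths are defined by $\ell(e_M)=3Mc$ and
\[
\ell(e_j)-\ell(e_{j+1})=
\begin{cases}
2+x_{g,i,a}&\text{if } j=2p+a \text{ with } 1\le a\le p,\\
2&\text{otherwise.}
\end{cases}
\]
Lengths in different chains differ by at least $3$, and we can take $\Lambda=3M(3t+1)$. We build $T$ in three steps, always joining paths end to end.
\begin{enumerate}
\item For each $g$, join its three chains and $M-2$ single vertices.
\item Repeat $z$ times: add at most $M$ single vertices so that the number of trees is a multiple of $M+1$, and join the trees in groups of $M+1$. One tree $F$ remains.
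\item Join $F$ with $b-1$ single vertices and one path whose edges have length $1$. Choose the size of this path so that $T$ has $n$ vertices.
\end{enumerate}
Step 1 uses $t(4M+1)\le n/4$ vertices, and the other single vertices number at most $zM+b<k\le n/2$. So the last step is possible. By Lemma~\ref{lem:join}, every chain has exactly $z+1$ proper ancestors in $H$ other than the root, each of price $M$.

\begin{claim}\label{cl:chain}
We have $\OPT\le1/8$ if and only if $f(x)=1$.
\end{claim}
\begin{proof}
The nodes of $D$ properly contained in a chain are its singletons and the subpaths $e_{j+1},\dots,e_M$ with $1\le j<M$. The singletons are good. Such a subpath is good exactly when $j=2p+a$ and $x_{g,i,a}=1$. Hence the possible numbers of edges deleted by a partition of the chain into good clusters are $0$, $M$, and the numbers $2p+a$ with $x_{g,i,a}=1$.

The root has price $b$, and its children other than $F$ are leaves of $H$. So a good $k$-cut deletes exactly $(z+1)M+7p$ edges inside $F$. This is not a multiple of $M$, so some chain loses a number of edges of the form $2p+a$. Opening its ancestors in $F$ accounts for $(z+1)M$ edges and leaves $7p<M$. Thus no other join in $F$ is opened, and no chain loses $M$ edges.

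The remaining $7p$ edges therefore lie in the three chains of a single $g$. Each chain supplies at most $3p$ of them, so all three are used. They supply $2p+a_1$, $2p+a_2$ and $2p+a_3$ edges, where the corresponding variables are true and $a_1+a_2+a_3=p$. Conversely, a true triple gives a good $k$-cut of this form.
\end{proof}

\begin{theorem}\label{thm:dp}
For all sufficiently large $n$ and all $k$ with $\log^2n\le k\le n/2$, there is an ordering of the edges of the $n$-vertex path for which every min-max program has size at least $nk/2^{O(\sqrt{\log n})}$. Size $O(nk)$ suffices for every tree and every ordering.
\end{theorem}
\begin{proof}
The upper bound is Corollary~\ref{cor:nk}. In the path above, the outcome of comparing two weights does not depend on $x$. Fix an ordering along which the weights increase weakly, and take a min-max program for it. This program is correct for every $x$.

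Replace each value $v$ in the program by the truth value of ``$v\le1/8$''. Then $\min$ becomes OR, and $\max$ becomes AND. Constants and weights become Boolean constants. A ratio $w(e)/w(e')$ becomes the truth value of ``$\ell(e)-\ell(e')\ge3$''. If $e=e_{2p+a}$ and $e'=e_{2p+a+1}$ in the chain of $(g,i)$, with $1\le a\le p$, this is $x_{g,i,a}$. In all other cases it is constant. Indeed, nonconsecutive edges of a chain differ in length by at least $4$, an edge of a chain differs by at least $3$ from every edge outside that chain, and all remaining differences are fixed.

By Claim~\ref{cl:chain}, we obtain a monotone circuit for $f$ of the same size. Since $N=tp^2=\Theta(nk/\log n)$, Lemma~\ref{lem:mono} gives the lower bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} N.~Alon and R.~B. Boppana. The monotone circuit complexity of Boolean functions. \emph{Combinatorica}, 7:1--22, 1987.

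\bibitem{BO} M.~Ben-Or. Lower bounds for algebraic computation trees. In \emph{Proc.\ 15th ACM Symposium on Theory of Computing}, pages 80--86, 1983.

\bibitem{Ber} B.~A. Berendsohn. Universally optimal decremental tree minima. arXiv:2602.15977, 2026.

\bibitem{Cam} P.~M. Camerini. The min-max spanning tree problem and some extensions. \emph{Information Processing Letters}, 7:10--14, 1978.

\bibitem{CDK} L.~E. Caraballo, J.-M. D\'iaz-B\'a\~nez, and N.~Kroher. A polynomial algorithm for balanced clustering via graph partitioning. arXiv:1801.03347, 2018.

\bibitem{DDGG} L.~Dhulipala, X.~Dong, K.~N. Gowda, and Y.~Gu. Optimal parallel algorithms for dendrogram computation and single-linkage clustering. arXiv:2404.19019, 2024.

\bibitem{Erd} P.~Erd\H{o}s. Extremal problems in number theory. In \emph{Proc.\ Symposia in Pure Mathematics VIII}, pages 181--189. AMS, 1965.

\bibitem{GR} J.~C. Gower and G.~J.~S. Ross. Minimum spanning trees and single linkage cluster analysis. \emph{Applied Statistics}, 18:54--64, 1969.

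\bibitem{GS} M.~I. Grinchuk and I.~S. Sergeev. Thin circulant matrices and lower bounds on the complexity of some Boolean operators. \emph{Diskretnyi Analiz i Issledovanie Operatsii}, 18(5):38--53, 2011. English version: arXiv:1701.08557.

\bibitem{HK} M.~R. Henzinger and V.~King. Randomized fully dynamic graph algorithms with polylogarithmic time per operation. \emph{Journal of the ACM}, 46:502--516, 1999.

\bibitem{Juk} S.~Jukna. Lower bounds for tropical circuits and dynamic programs. \emph{Theory of Computing Systems}, 57:160--194, 2015.

\bibitem{LW} D.~T. Lee and Y.~F. Wu. Geometric complexity of some location problems. \emph{Algorithmica}, 1:193--211, 1986.

\bibitem{Raz} A.~A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. \emph{Doklady Akademii Nauk SSSR}, 281:798--801, 1985.

\bibitem{SC} C.~Simpson and R.~J.~G.~B. Campello. FOSC-X: An extended framework for optimal local cuts and non-horizontal cluster selection from clustering hierarchies. arXiv:2606.18972, 2026.

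\end{thebibliography}

\end{document}
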